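# Chained Extrapolation: An Optimal Active Learner for Smooth Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many noisy evaluations are needed to learn a nonlinear $\beta$-Hölder operator between Hilbert spaces when its inputs lie in a set of box-counting dimension $k$. For $\beta>1$ and unit noise, accuracy $\varepsilon$ costs $\varepsilon^{-\max\{2+k/\beta,\;k\}}$ queries. Every learner that labels only points of the support needs $\varepsilon^{-2-k}$. For real-valued targets the optimal exponent is $\max\{2+k/\beta,\ k/2,\ 4k/(k+2)\}$. These results are cases of one formula, valid for every noise level and every limit on the distance between queries and data. The upper bound comes from a non-adaptive design that measures short increments of the target at extrapolated points. The matching lower bound holds for adaptive randomised learners.

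## 1 Introduction

Learned surrogates increasingly replace numerical solvers in fluid dynamics, weather prediction and engineering design. Their inputs and outputs are functions, so the object being learned is an operator between infinite-dimensional spaces. Each label costs a simulation or an experiment, and collecting labels is often the main expense.

A solver can be run on inputs of the learner's choosing, including inputs that would never arise naturally. Existing theory finds little use for this freedom when the target is nonlinear and finitely smooth. On a cube, active sampling does not improve the Hölder regression rate (Castro et al., 2005). In infinite dimension, the known lower bounds also cover chosen designs, and higher Hölder smoothness does not remove them (Kovachki et al., 2024; Adcock et al., 2025).

For *linear* operators, Subedi & Tewari (2025) prove that active data collection helps. They ask whether designs informed by the input law can also help within broad nonparametric classes. Brugiapaglia et al. (2026) list two related open problems: characterising minimax rates as a function of the noise level, and finding relevant settings with algebraic sample complexity.

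We answer these questions for inputs of finite box-counting dimension. We keep the entire Hölder ball of operators and restrict only the covering numbers of the input law. This condition holds for signals with a moving edge, which form non-differentiable manifolds in $L^2$ (Donoho & Grimes, 2005), and for attractors of many dissipative equations (Temam, 1997).

Our method, *chained extrapolation* (CHEX), arranges the support in a tree and writes the target as a sum of increments along edges. A short edge carries little signal, so CHEX queries points far beyond its end and scales the answers down, which shrinks the noise. Queries off the support thereby exploit smoothness that is of no use on it. We prove that the resulting cost is optimal jointly in the accuracy, the noise level and the permitted distance from the support. No constant depends on the ambient dimension.

## 2 Related Work

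Stone (1982) established the sample complexity $\varepsilon^{-2-k/\beta}$ on a $k$-dimensional cube, and Castro et al. (2005) extended the lower bound to active learners. For data of intrinsic dimension $k$, local averaging gives the Lipschitz complexity $\varepsilon^{-2-k}$ without reference to the ambient space (Kpotufe, 2011). Nakada & Imaizumi (2020) and Jiao et al. (2023) obtain Stone's exponent on sets of low box-counting dimension. Their prefactors grow with the ambient dimension, so these bounds do not extend to function spaces. For product measures on Hilbert spaces, rates are subalgebraic (Adcock et al., 2025; Liu, 2026). DeVore et al. (2025) give noise-level-aware rates in finite dimension. Our distance constraint is a continuous version of the local queries of Awasthi et al. (2013).

Several of our tools have earlier sources. Evaluating a map at extrapolated points in order to track it along one trajectory is due to Wang et al. (2017). Tutunov et al. (2020, Lemma 2) analyse this device from a bound on the step lengths, Cutkosky & Mehta (2020) apply it to gradients, and He (2024) gives higher-order versions. Chaining was used as a regression algorithm by Gaillard & Gerchinovitz (2015), and multiscale local PCA by Allard et al. (2012). Subedi & Tewari (2025) query covariance eigenvectors, and Feng & Wang (2023) take finite differences along random orthonormal frames. Our contribution is the optimal allocation of such measurements over a tree, together with the matching lower bounds.

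## 3 Chained Extrapolation

### 3.1 Problem Definition, Notation & Assumptions

Let $\mathcal X$ be an infinite-dimensional real separable Hilbert space. We learn $f:\mathcal X\to\mathcal Y$ in two cases: *operators*, where $\mathcal Y$ is another such space, and *functionals*, where $\mathcal Y=\mathbb R$. Our upper bounds also hold in finite dimension. Hilbert norms are written $|\cdot|$ and multilinear operator norms $\|\cdot\|$. Fix $\beta>1$, $k>0$ and $A\ge1$.

**Assumption 1 (Target).** The target lies in the class $\mathcal F_\beta$ of maps that are $q=\lceil\beta\rceil-1$ times Fréchet differentiable and satisfy
$$\|D^jf(x)\|\le1\quad(0\le j\le q),\qquad \|D^qf(x)-D^qf(x')\|\le|x-x'|^{\beta-q}.$$

**Assumption 2 (Inputs).** The input law $\mu$ has support $K$. For every $r\in(0,1]$, each subset of $K$ whose pairwise distances exceed $r$ has at most $Ar^{-k}$ points.

**Assumption 3 (Oracle).** A query $x$ is *admissible* if $\operatorname{dist}(x,K)\le\rho$. It returns $f(x)+\xi$, where, conditionally on the past and on $x$, $\mathbb E\xi=0$ and $\mathbb E|\xi|^2\le\sigma^2$.

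The value $\rho=0$ includes passive sampling and pool-based active learning, while $\rho=\infty$ permits arbitrary queries. The learner knows $\mu$ and the parameters; Section 4.2 replaces knowledge of $\mu$ by unlabelled data.

Let $Q(\varepsilon,\sigma,\rho)$ be the least $n$ such that, for every $\mu$ satisfying Assumption 2, some learner makes $n$ admissible queries and guarantees
$$\mathbb E\,\|\hat f-f\|_{L^2(\mu)}^2\le\varepsilon^2$$
for every target and oracle above. Learners may be adaptive and randomised.

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\beta,k,A$. A tilde additionally hides powers of $\log(1/\varepsilon)$. The answer involves two exponents:

| Target | $\gamma$ | $\nu$ |
|---|---|---|
| Operators | $1$ | $\max\{0,\ k-2\}$ |
| Functionals | $\min\{2,\ 1+\frac k2\}$ | $\max\{0,\ \frac{2(k-2)}{k+2},\ \frac{k-4}2\}$ |

In both rows $\gamma\nu<k$. We put $\beta_*=\min\{\beta,\gamma\}$ and $\beta_2=\min\{\beta,2\}$.

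### 3.2 Algorithmic Development & Theoretical Results

We describe CHEX for the main range $\varepsilon^{1/\gamma}\le\rho\le1$.

**The tree.** Let $L=\lceil\log_2(1/\varepsilon)\rceil$. For $0\le\ell\le L$, choose a maximal set $N_\ell\subset K$ with pairwise distances above $2^{-\ell}$. The parent $\pi v$ of $v\in N_{\ell+1}$ is its nearest point in $N_\ell$, with ties broken in a fixed order. For $x\in K$, let $u_L(x)$ be its nearest point in $N_L$, and set
$$u_\ell=\pi u_{\ell+1},\qquad \Delta_\ell=u_{\ell+1}-u_\ell .$$
Then $|\Delta_\ell|\le2^{-\ell}$ and $|f(x)-f(u_L)|\le\varepsilon$. Put $s_0=\min\{\varepsilon^{1/\beta},\rho\}$, and let $\ell_0$ be the first level with $2^{-\ell_0}\le s_0$.

**The decompositions.** Define
$$R_1(u,\Delta)=f(u+\Delta)-f(u),\qquad R_2(u,\Delta)=R_1(u,\Delta)-Df(u)\Delta .$$
For operators we use
$$f(u_L)=f(u_{\ell_0})+\sum_{\ell=\ell_0}^{L-1}R_1(u_\ell,\Delta_\ell).\tag{1}$$
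For functionals we chain the gradient as well. Let $w_0(u)=\nabla f(u)$ on $N_0$, and $w_i(u)=\nabla f(u)-\nabla f(\pi u)$ on $N_i$ for $i\ge1$. Then
$$f(u_L)=f(u_{\ell_0})+\sum_{\ell=\ell_0}^{L-1}R_2(u_\ell,\Delta_\ell)+\sum_{\ell=\ell_0}^{L-1}\sum_{i=0}^{\ell}\langle w_i(u_i),\Delta_\ell\rangle.\tag{2}$$

**The blocks.** For a pair $(i,\ell)$ in (2) and $u\in N_i$, define
$$C_u=\int_{\{u_i(x)=u\}}\Delta_\ell(x)\otimes\Delta_\ell(x)\,d\mu(x).$$
Order its positive eigenvalues decreasingly. For each power of two $m\le\operatorname{rank}C_u$, the *block* $V_{u,m}$ is the span of the eigenvectors with indices from $m$ to $\min\{2m-1,\operatorname{rank}C_u\}$. It has dimension at most $m$.

> **Algorithm 1: CHEX**
>
> 1. **Anchors.** At every $u\in N_{\ell_0}$, average $1+\lfloor\sigma^2/\varepsilon^2\rfloor$ responses.
> 2. **Edges.** Let $j=1$ for operators and $j=2$ for functionals. For each $\ell_0\le\ell<L$, put $s=2^{-\ell}$.
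>    - If $j\ge\beta$ or $s^j\le\varepsilon$, estimate every $R_j$ at this level by zero.
>    - Otherwise put $h=(\varepsilon/s^j)^{1/(\beta-j)}$ and $\eta=\min\{h,\rho\}$. Apply Lemma 1 with radius $\eta$ to each edge, averaging $1+\lfloor\sigma^2\varepsilon^{-2}(s/\eta)^{2j}\rfloor$ responses per point.
> 3. **Blocks (functionals only).** For each $(i,\ell)$ and each $V=V_{u,m}$, put $r=\min\{1,2^{1-i}\}$, $s=2^{-\ell}$ and $\delta=\varepsilon\sqrt m/s$. If $\delta\ge r^{\beta_2-1}$, estimate the projection $P_Vw_i(u)$ by zero. Otherwise the block is *active*. Let $h$ be the smallest positive solution of $h^{\beta-2}\min\{h,r\}=\delta$, and put $\eta=\min\{h,\rho\}$.
>    - If $\eta\le r$, estimate each gradient in $w_i(u)$ by Lemma 2, with radius $\eta$ and accuracy $\delta$.
>    - If $\eta>r$, apply Lemma 1 to $P_V\nabla f$ on the edge from $\pi u$ to $u$, with $j=1$ and radius $\eta$. Obtain the required values from Lemma 2, with radius $\eta$ and accuracy $\delta\eta/r$.
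> 4. **Output.** Sum the block estimates for each $(i,\ell,u)$, and substitute all estimates in (1) or (2).

Edges of length zero contribute zero and are skipped. No query depends on a response.

**Theorem 1 (Main Result).** *There is $\varepsilon_0=\varepsilon_0(\beta,k,A)>0$ such that, for all $\varepsilon\le\varepsilon_0$, $\sigma\ge0$ and $\rho\in[0,\infty]$, we have $Q(\varepsilon,\sigma,\rho)=\widetilde\Theta(\Phi(\varepsilon,\sigma,\rho))$, where*
$$\Phi(\varepsilon,\sigma,\rho)=\varepsilon^{-k/\beta_*}+\frac{\sigma^2}{\varepsilon^2}\left[\varepsilon^{-k/\beta}+\bar\rho^{\,-k}\Big(\frac{\bar\rho^{\,\gamma}}{\varepsilon}\Big)^{\nu}\right],\qquad \bar\rho=\min\{1,\max\{\rho,\varepsilon^{1/\gamma}\}\}.$$
*The upper bound uses non-adaptive queries. The lower bound holds for one input law, depending only on $k$, and for Gaussian noise independent of the query.*

We write $W$ for the expression in square brackets.

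**Proof Road-Map:** Lemmas 1 and 2 supply the two kinds of measurement. Lemma 3 bounds the cost of the blocks, however unbalanced the tree and the measure are. Lemma 4 gives a lower bound that covers noisy and noiseless queries together. Complete proofs are in Appendix A.

#### 3.2.1 Preliminary Lemmas

The first lemma recovers a short increment from distant values, using small weights.

**Lemma 1 (Extrapolated Increments).** *Let $j\in\{1,2\}$, $\lambda>j$ and $0<|\Delta|\le\eta$. There are $\lceil\lambda\rceil$ points $z_t$ within distance $\eta/2$ of $u$, and weights $c_t$, such that for every Hilbert-valued $G\in\mathcal F_\lambda$,*
$$\sum_t|c_t|\le C_\lambda\Big(\frac{|\Delta|}{\eta}\Big)^j,\qquad \Big|\sum_tc_tG(z_t)-R_j^G(u,\Delta)\Big|\le C_\lambda|\Delta|^j\eta^{\lambda-j}.$$
*Here $R_j^G$ denotes $R_j$ with $G$ in place of $f$.*

The second estimates a projected gradient, with a discretisation error that does not grow with the dimension.

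**Lemma 2 (Projected Gradients).** *Let $f\in\mathcal F_\beta$ be real-valued, $V$ a subspace of dimension at most $m$, and $\delta\ge\eta^{\beta-1}>0$. Using $O(m+m^2\sigma^2/(\eta\delta)^2)$ non-adaptive queries within distance $\eta/2$ of $z$, one can compute $\hat g\in V$ with $\mathbb E|\hat g-P_V\nabla f(z)|^2\lesssim\delta^2$.*

The third produces the exponents for functionals.

**Lemma 3 (Block Budget).** *Take the exponents for functionals and $\varepsilon^{1/\gamma}\le\rho\le1$. Suppose that $0<r\le1$, $0<s\le s_0$, $m\ge1$ and $\delta=\varepsilon\sqrt m/s<r^{\beta_2-1}$. Define $h$ and $\eta$ as in Step 3, and let $M=\min\{mr^{-k},s^{-k}\}$. Then $\varepsilon^{1/\beta}\le h<1$, with $h<r$ if $\beta\le2$, and*
$$M\le\varepsilon^{-k/\beta_*},\qquad M\,(s/\eta)^2\min\{1,r/\eta\}^2\le W.$$

The last is a Bayesian lower bound for linear families of targets.

**Lemma 4 (Gaussian Families).** *Let $\phi_1,\dots,\phi_J:\mathcal X\to\mathbb R^p\subset\mathcal Y$ be orthogonal in $L^2(\mu)$, with equal norms and $\sum_j\|\phi_j\|_{L^2(\mu)}^2>256\varepsilon^2$. Suppose that $\sum_j|\phi_j(x)|^2\le S$ at every admissible $x$. Suppose also that $f_\theta=\sum_j\theta_j\phi_j\in\mathcal F_\beta$ with probability at least $3/4$ when $\theta\sim N(0,I_J)$. Then accuracy $\varepsilon$ requires more than $\frac{J}{2p}\max\{1,\sigma^2/S\}$ queries.*

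#### 3.2.2 Steps in Main Proof

Each of the $O(L^2)$ terms in (1) or (2) is estimated with root-mean-square error $O(\varepsilon)$. An edge of length $s$, measured at radius $\eta$, costs
$$1+\sigma^2\varepsilon^{-2}(s/\eta)^{2j}$$
queries, up to a constant. One direction of a block costs
$$1+\sigma^2\varepsilon^{-2}(s/\eta)^2\min\{1,r/\eta\}^2.$$
Summing over the tree gives $O(L^3\Phi)$. For the converse we embed a binary tree with orthogonal edges in $\mathcal X$. Bumps, linear operators and quadratic forms on this tree force the costs of the anchors, edges and blocks.

Setting $\sigma=1$ in Theorem 1 gives the following.

**Corollary 1.** *At unit noise $Q=\widetilde\Theta(\varepsilon^{-a})$, with $a$ as in Table 1. Leaving the support gives a polynomial saving if and only if $\beta>\gamma$.*

*Table 1: Optimal exponents at unit noise.*

| Target | On the support ($\rho=0$) | Arbitrary queries ($\rho=\infty$) |
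|---|---|---|
| Operators | $2+k$ | $\max\{2+\frac k\beta,\ k\}$ |
| Functionals | $2+\frac{k}{\min\{\beta,\,2,\,1+k/2\}}$ | $\max\{2+\frac k\beta,\ \frac k2,\ \frac{4k}{k+2}\}$ |

## 4 Use Case: Surrogates on Rough Input Families

### 4.1 Case I – A Moving Front

The separation already occurs for a one-parameter family. Let $\mathcal X=L^2[0,1]$, and let $\mu$ be the law of $\mathbf 1_{[0,t]}$ for $t$ uniform on $[0,1]$. Two such inputs are at distance $|t-t'|^{1/2}$, so Assumption 2 holds with $k=A=2$.

**Corollary 2.** *For this particular law, the optimal number of queries is $\widetilde\Theta(\Phi)$ with $k=2$, for both operators and functionals.*

At unit noise, learning an operator from labelled step functions therefore takes $\widetilde\Theta(\varepsilon^{-4})$ queries, whatever the value of $\beta$. Queries within distance $\varepsilon^{1/\beta}$ of a step function reduce this to $\widetilde\Theta(\varepsilon^{-2-2/\beta})$. Each such CHEX query is a step function plus one narrow rectangular pulse.

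### 4.2 Case II – An Unknown Input Law

An attractor or an image family is usually known only through examples. Unlabelled examples suffice.

**Corollary 3.** *The upper bound of Theorem 1 remains valid if the learner knows neither $\mu$ nor $K$ and receives $O(\varepsilon^{-k-4})$ independent unlabelled draws from $\mu$.*

**Implications:** For operators with $\sigma\le1$ and arbitrary queries, inverting Theorem 1 gives the minimax squared error
$$n^{-2/k}+(\sigma^2/n)^{2\beta/(2\beta+k)}$$
up to logarithms. On the support, the second term becomes $(\sigma^2/n)^{2/(2+k)}$. At unit noise, active queries thus recover Stone's exponent exactly when $k\le2\beta/(\beta-1)$. For larger $k$ they attain the *noiseless* exponent. When $\sigma=0$, leaving the support saves at most logarithmic factors.

## 5 Conclusions and Future Work

We characterised the query complexity of Hölder operators and functionals on inputs of finite box-counting dimension, for all noise levels and query radii. The saving relies on the target being smooth, and available for evaluation, near the support. Our analysis does not cover white noise or adaptation to unknown $\beta$. It also leaves open the exact logarithmic factors and the transition from functionals to operators as the output dimension grows.

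## A Theoretical Results

We use two properties of $\Phi$. First, for $\varepsilon\le1\le\Lambda$,
$$\Phi(\varepsilon/\Lambda,\sigma,\rho)\le\Lambda^{C}\,\Phi(\varepsilon,\sigma,\rho),\tag{3}$$
because dividing $\varepsilon$ by $\Lambda$ changes $\bar\rho$ by a factor of at most $\Lambda$. Second,
$$h^{-k}(h^\beta/\varepsilon)^\nu\le\max\{\varepsilon^{-k/\beta},\varepsilon^{-\nu}\}\le W\qquad\text{for }\varepsilon^{1/\beta}\le h\le1.\tag{4}$$
The first inequality holds because a power of $h$ is largest at an endpoint. The second uses $\gamma\nu\le k$ and $\bar\rho\le1$.

### A.1 Proof of Lemma 1

Put $d=\lceil\lambda\rceil-1\ge j$, $\tau=|\Delta|/\eta\le1$ and $g(y)=G(u+y\eta\Delta/|\Delta|)$. Taylor's theorem gives $g=T+R$, where $T$ is the Taylor polynomial of degree $d$ at zero and $|R(y)|\le(\eta|y|)^\lambda$.

For a polynomial $P(y)=\sum_{n\le d}P_ny^n$, let $\mathcal L(P)=\sum_{n\ge j}P_n\tau^n$. Take the nodes $y_t=t/(2d)$ for $0\le t\le d$, with Lagrange polynomials $p_t$. Set $z_t=u+y_t\eta\Delta/|\Delta|$ and $c_t=\mathcal L(p_t)$. Since $\tau\le1$, we have $\sum_t|c_t|\le C_\lambda\tau^j$.

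Interpolation gives $\sum_tc_tT(y_t)=\mathcal L(T)$, and by definition $R_j^G(u,\Delta)=\mathcal L(T)+R(\tau)$. The error is therefore at most
$$\sum_t|c_t|\,\eta^\lambda+(\eta\tau)^\lambda\le(C_\lambda+1)\tau^j\eta^\lambda.\qquad\square$$

### A.2 Proof of Lemma 2

Let $y_t=t/(2q)$ for $1\le t\le q$. Solve the Vandermonde system $2\sum_tc_ty_t^n=\mathbf 1\{n=1\}$, $1\le n\le q$. Then $\sum_tc_t[P(y_t)-P(-y_t)]=P'(0)$ for every polynomial of degree at most $q$. For $\zeta\in V$ define
$$H(\zeta)=\frac1\eta\sum_tc_t\big[f(z+y_t\eta\zeta)-f(z-y_t\eta\zeta)\big].$$

Let $R(y)$ be the remainder after the degree-$q$ Taylor expansion of $f(z+y)$. It satisfies $|R(y)|\le|y|^\beta$ and $|\nabla R(y)|\le|y|^{\beta-1}$. The difference formula is exact on the Taylor polynomial, so
$$E(\zeta):=H(\zeta)-\langle\nabla f(z),\zeta\rangle=\frac1\eta\sum_tc_t\big[R(y_t\eta\zeta)-R(-y_t\eta\zeta)\big].$$
Thus $E$ is odd, and $|E|,|\nabla E|\lesssim\eta^{\beta-1}$ on the unit ball of $V$.

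Let $d=\dim V$ and let $\zeta$ be uniform on the unit sphere of $V$. For $d\ge2$, the spherical Poincaré inequality states that $\operatorname{Var}E(\zeta)\le\mathbb E|\nabla E(\zeta)|^2/(d-1)$. An odd function has mean zero, so
$$\mathbb E\,E(\zeta)^2\lesssim\eta^{2\beta-2}/d.$$
For $d=1$ this follows from the bound on $|E|$.

Draw a uniformly random orthonormal basis $\zeta_1,\dots,\zeta_d$ of $V$. Compute $\hat H(\zeta_i)$ by averaging $n=1+\lfloor m\sigma^2/(\eta\delta)^2\rfloor$ responses per point, and put $\hat g=\sum_i\hat H(\zeta_i)\zeta_i$. This uses $2qdn$ queries, and
$$\mathbb E|\hat g-P_V\nabla f(z)|^2\lesssim\eta^{2\beta-2}+\frac{d\sigma^2}{\eta^2n}\lesssim\delta^2.\qquad\square$$

### A.3 Proof of Lemma 3

If $\beta\le2$, then $h=\delta^{1/(\beta-1)}<r$. If $\beta>2$, the function $h^{\beta-2}\min\{h,r\}$ increases from $0$ to $r>\delta$ on $[0,1]$, so $h<1$. In both cases
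$$h^{\beta-1}\ge\delta\ge\varepsilon/s\ge\varepsilon^{1-1/\beta}.$$
Hence $h\ge\varepsilon^{1/\beta}$ and $\eta\ge s_0\ge s$.

**The first bound.** Put $t=sm^{1/k}$ and $g_0=\max\{r,t\}$, so that $M=mg_0^{-k}$. Since $1\le\beta_*\le\beta_2$ and $r\le1$,
$$\varepsilon m^{1/2+1/k}=t\delta\le t\,r^{\beta_*-1}\le g_0^{\beta_*}.$$
In particular $g_0^{\beta_*}/\varepsilon\ge1$. As $\beta_*\le1+k/2$, we obtain
$$m\le(g_0^{\beta_*}/\varepsilon)^{2k/(k+2)}\le(g_0^{\beta_*}/\varepsilon)^{k/\beta_*}.$$
This is $M\le\varepsilon^{-k/\beta_*}$.

**The second bound.** Write $T=M(s/\eta)^2\min\{1,r/\eta\}^2$.

If $k\le2$, then $T\le s^{-k}(s/\eta)^2\le\eta^{-k}\le s_0^{-k}\le W$.

If $k>2$ and $\beta\le2$, then $\beta_*=\beta$ and $T\le M\le\varepsilon^{-k/\beta}\le W$.

It remains to treat $k>2$ and $\beta>2$, where $\gamma=2$. Define
$$g=\max\{\min\{r,h\},t\},\qquad \nu_1=\frac{2(k-2)}{k+2},\qquad \kappa=\begin{cases}h^{\beta-2}/\varepsilon&\text{if }h\le\rho,\\ 1/\varepsilon&\text{if }h>\rho.\end{cases}$$
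We have $\kappa\eta^2\ge1$, because $h^\beta\ge\varepsilon$ and $\rho^2\ge\varepsilon$. Also
$$1\le m^{1/2+1/k}=t\min\{r,h\}\,h^{\beta-2}/\varepsilon\le\kappa g^2,$$
so $m^{1-2/k}\le(\kappa g^2)^{\nu_1}$.

Now use $M\le mg^{-k}$ and $s\le gm^{-1/k}$. Since $\eta\le h$, we also have $\min\{1,r/\eta\}\le\min\{1,g/\eta\}$. These inequalities give
$$T\le g^{-k}(\kappa g^2)^{\nu_1}(g/\eta)^2\min\{1,g/\eta\}^2.\tag{5}$$

For $g\ge\eta$, the power of $g$ in (5) is $2-k+2\nu_1=-(k-2)^2/(k+2)<0$. Hence $T\le\eta^{-k}(\kappa\eta^2)^{\nu_1}$.

For $g<\eta$, the right side of (5) equals
$$\eta^{-k}\,(\eta^2/g^2)^{(k-4)/2}\,(\kappa g^2)^{\nu_1}.$$
Both bases are at least one, and both exponents are at most $\nu$.

In either case $T\le\eta^{-k}(\kappa\eta^2)^\nu$. If $h\le\rho$, this is at most $W$ by (4). If $h>\rho$, it is the second term of $W$. $\square$

### A.4 Proof of Lemma 4

Use noise $N(0,\sigma^2I_p/p)$, draw $\theta\sim N(0,I_J)$, and condition on the learner's random seed. We may assume that the learner makes $n$ admissible queries on every transcript. Response $t$ is $B_t\theta+\xi_t$, where $B_t$ is determined by earlier responses, has rank at most $p$, and satisfies $\|B_t\|_F^2\le S$.

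For $\sigma>0$, multiplying the conditional likelihoods shows that the posterior is Gaussian with precision matrix
$$I+\frac p{\sigma^2}\sum_{t\le n}B_t^\top B_t.$$
For $\sigma=0$, successive conditioning gives a Gaussian posterior whose covariance is the projection onto $\bigcap_t\ker B_t$.

If $n\le J/(2p)$, the sum has rank at most $J/2$. If $\sigma>0$ and $n\le J\sigma^2/(2pS)$, the matrix added to $I$ has trace at most $J/2$. In either case the posterior covariance has $d\ge J/2$ eigenvalues of size at least $1/2$.

A real Gaussian variable $Z$ with variance at least $1/2$ satisfies $\mathbb Ee^{-16Z^2}\le17^{-1/2}$, whatever its mean. Apply this to the $d$ independent eigen-coordinates. Markov's inequality gives, for any estimate $\hat\theta$,
$$\Pr\big(|\hat\theta-\theta|^2\le d/32\ \big|\ \text{transcript}\big)\le(e/17)^{d/2}\le1/2.$$
With probability at least $1/4$, therefore, both $f_\theta\in\mathcal F_\beta$ and $|\hat\theta-\theta|^2\ge J/64$.

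Let $\hat\theta$ be the coefficient vector of the projection of $\hat f$ onto the span of the $\phi_j$. Orthogonality gives
$$\mathbb E\Big[\|\hat f-f_\theta\|_{L^2(\mu)}^2\,\mathbf 1\{f_\theta\in\mathcal F_\beta\}\Big]\ge\frac1{256}\sum_j\|\phi_j\|_{L^2(\mu)}^2>\varepsilon^2.$$
Hence some target in $\mathcal F_\beta$ has risk above $\varepsilon^2$. $\square$

### A.5 Proof of Main Theorem 1

For the upper bound it suffices to achieve root-mean-square error $O(L^2\varepsilon)$ with $\widetilde O(\Phi)$ queries. We can then replace $\varepsilon$ by $\varepsilon/(C\log^2(1/\varepsilon))$ and apply (3). If $\rho>1$, we use the algorithm for $\rho=1$.

#### Upper bound for $\varepsilon^{1/\gamma}\le\rho\le1$

Every query of Algorithm 1 is within $\eta/2+\eta/2\le\rho$ of a net point, and so is admissible.

**Anchors.** Each estimate has mean squared error at most $\varepsilon^2$. There are $O(s_0^{-k})$ anchors, and $s_0^{-k}\le\min\{\varepsilon^{-k/\beta_*},W\}$. They cost $O(\Phi)$ queries.

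**Edges.** At every level used, $\varepsilon<s\le s_0$. A level is thus skipped only for functionals, and then $|R_2|\le s^{\beta_2}\le\varepsilon$.

At any other level, $s\le\varepsilon^{1/\beta}\le h<1$, so $s\le\eta$. Lemma 1 gives bias $O(s^j\eta^{\beta-j})=O(\varepsilon)$. Its weight bound and the number of repetitions give variance $O(\varepsilon^2)$. The cost of the level is
$$\lesssim s^{-k}+\sigma^2\varepsilon^{-2}\,\eta^{-k}\big[(\eta/s)^j\big]^{k/j-2}.$$
The first term is at most $\varepsilon^{-k/j}\le\varepsilon^{-k/\beta_*}$. We claim that the coefficient of $\sigma^2\varepsilon^{-2}$ is at most $W$. Note that $k/j-2\le\nu$.

- If $\eta=h$, then $(\eta/s)^j=h^\beta/\varepsilon\ge1$, and (4) applies.
- If $\eta=\rho$ and $k\le2j$, the coefficient is at most $\rho^{-k}\le W$.
- If $\eta=\rho$ and $k>2j$, then $\gamma=j$ and $1\le(\eta/s)^j\le\rho^\gamma/\varepsilon$, which gives the claim.

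Each level therefore costs $O(\Phi)$.

**Accuracy of one block.** Fix $(i,\ell)$. Assumption 1 gives $|w_i(u)|\le r^{\beta_2-1}$, including when $i=0$. An inactive block thus has error at most $\delta$.

For an active block with $\eta\le r$, we have $\eta^{\beta-1}\le\delta$. Lemma 2 gives mean squared error $O(\delta^2)$.

For an active block with $\eta>r$, Lemma 3 forces $\beta>2$ and $r<1$. Hence $i\ge1$ and $\delta=rh^{\beta-2}$. The map $P_V\nabla f$ belongs to $\mathcal F_{\beta-1}$, and $|u-\pi u|\le r$. Lemma 1 gives bias $O(r\eta^{\beta-2})=O(\delta)$ and total weight $O(r/\eta)$. Since $\delta\eta/r\ge\eta^{\beta-1}$, Lemma 2 supplies each value with root-mean-square error $O(\delta\eta/r)$. The mean squared error is again $O(\delta^2)$.

**Accuracy of one term of (2).** The point $u_{\ell+1}$ determines both $\Delta_\ell$ and $u_i$. Consequently,
$$\sum_u\operatorname{tr}C_u\le s^2,\qquad\sum_u\operatorname{rank}C_u\le|N_{\ell+1}|\lesssim s^{-k}.\tag{6}$$
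Decreasing nonnegative numbers satisfy $\sum_{m=1,2,4,\dots}m\lambda_m\le2\sum_n\lambda_n$. The blocks are invariant under $C_u$ and span its range. Writing $\hat w(u)$ for the sum of the block estimates, we obtain
$$\mathbb E\int\langle\hat w(u_i)-w_i(u_i),\Delta_\ell\rangle^2d\mu\ \lesssim\ \sum_u\sum_{m=1,2,4,\dots}\lambda_m(C_u)\frac{\varepsilon^2m}{s^2}\ \le\ 2\varepsilon^2.$$

**Cost of the blocks.** By Lemma 2 and $\delta^2=\varepsilon^2m/s^2$, an active block costs
$$\lesssim m\big[1+\sigma^2\varepsilon^{-2}(s/\eta)^2\min\{1,r/\eta\}^2\big].$$
By (6) and $|N_i|\lesssim r^{-k}$, there are $O(\min\{r^{-k},s^{-k}/m\})=O(M/m)$ blocks for a given $(i,\ell,m)$. Lemma 3 bounds their total cost by $O(\Phi)$. There are $O(L^3)$ such triples.

The total cost is thus $O(L^3\Phi)$. The triangle inequality in $L^2(\mathbb P\otimes\mu)$ over the $O(L^2)$ terms gives error $O(L^2\varepsilon)$.

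#### Upper bound for $\rho<\varepsilon^{1/\gamma}$

Here $\Phi\asymp\varepsilon^{-k/\beta_*}(1+\sigma^2/\varepsilon^2)$, and we query only on $K$. For operators, average $1+\lfloor\sigma^2/\varepsilon^2\rfloor$ responses at each point of $N_L$.

For functionals, consider Algorithm 1 with radius $\varepsilon^{1/\gamma}$, without running its queries. Its output lies in a deterministic space $U\subset L^2(\mu)$. This space is spanned by the indicators of the anchor cells, the indicators of the measured edges, and the functions $\mathbf 1\{u_i=u\}\langle\zeta,\Delta_\ell\rangle$ with $\zeta$ in an active block. The preceding bounds show that
$$d:=\dim U\lesssim L^3\varepsilon^{-k/\beta_*},\qquad e_f:=\operatorname{dist}(f,U)\lesssim L^2\varepsilon.$$

We regress on $U$ using leverage sampling, as in Cohen & Migliorati (2017). Let $\psi=(\psi_1,\dots,\psi_d)$ be an orthonormal basis. Since $U$ contains the constants, $|\psi|>0$ almost surely. Draw independent queries $x_t$ from $d^{-1}|\psi|^2\,d\mu$, with responses $y_t$. Starting at $c_0=0$, update
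$$c_{t+1}=c_t+\tau d\,\frac{y_t-\langle c_t,\psi(x_t)\rangle}{|\psi(x_t)|^2}\,\psi(x_t),\qquad\tau=\frac1{d(1+\sigma^2/\varepsilon^2)}.$$

Let $c^*$ be the coefficient vector of the projection of $f$ onto $U$, so that $|c^*|\le1$. The increment has conditional mean $\tau(c^*-c_t)$ and second moment at most $\tau^2d(|c_t-c^*|^2+e_f^2+\sigma^2)$. Since $\tau d\le1$,
$$\mathbb E|c_{t+1}-c^*|^2\le(1-\tau)\,\mathbb E|c_t-c^*|^2+\tau^2d(e_f^2+\sigma^2).$$
After $\lceil2\tau^{-1}\log(1/\varepsilon)\rceil=\widetilde O(\Phi)$ queries, the left side is at most $e_f^2+2\varepsilon^2$. The predictor $\langle c_t,\psi\rangle$ then has the required error.

#### Lower bound

**The input law.** Index an orthonormal basis $(\mathbf e_v)$ of $\mathcal X$ by finite binary strings, including the empty string. Put
$$a_\ell=\Big(\frac{1-2^{-2/k}}2\Big)^{1/2}2^{-\ell/k},\qquad x(\omega)=\sum_{\ell\ge0}a_\ell\,\mathbf e_{\omega|\ell},$$
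where $\omega|\ell$ is the length-$\ell$ prefix of $\omega\in\{0,1\}^{\mathbb N}$. Let $\mu$ be the law of $x(\omega)$ for uniform $\omega$. Its support lies in the unit ball.

Points with a common prefix of length $\ell$ are within distance $2^{-(\ell+1)/k}$. For $s\in(0,1]$, let $\ell(s)=\lfloor k\log_2(1/s)\rfloor$. The cylinders at this depth have diameter below $s$, and there are at most $s^{-k}$ of them. Assumption 2 follows. Moreover, $a_{\ell(s)}\asymp s$ and $2^{\ell(s)}\asymp s^{-k}$.

**Notation.** Write $x_v=\langle x,\mathbf e_v\rangle$, and let $x_{[\ell]}$ be the projection of $x$ onto the coordinates of depth $\ell$. Fix a smooth function $\chi$ of $|x|^2$, with values in $[0,1]$, equal to one for $|x|\le1$ and zero for $|x|\ge2$. Its Fréchet derivatives are bounded by constants depending only on their order.

For a sufficiently large constant $C_0$, set
$$\alpha=36\varepsilon,\qquad\bar\varepsilon=C_0\,\varepsilon\sqrt{\log(1/\varepsilon)},\qquad\rho'=\min\{1,\max\{\rho,\bar\varepsilon^{1/\gamma}\}\}.$$
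Choose $\varepsilon_0$ so that $\varepsilon\le\bar\varepsilon\le1$. Every admissible $x$ with $\chi(x)\ne0$ satisfies
$$|x_{[\ell]}|\le a_\ell+2\rho'.\tag{7}$$

We apply Lemma 4 to three families. In each, $\ell=\ell(s)$ for some $s\in[\varepsilon,1]$, and $v$ ranges over strings of length $\ell$. On $K$, a function indexed by $v$ vanishes outside the cylinder of $v$, and the squared magnitudes of all the functions sum to $\alpha^2>256\varepsilon^2$. The families are orthogonal with equal norms. In the two scalar families $J\le\varepsilon^{-k}$, so $|\theta|_\infty\lesssim\sqrt{\log(1/\varepsilon)}$ with probability at least $3/4$.

**Bumps.** Suppose that $s^\beta\ge\bar\varepsilon$, and put
$$\phi_v(x)=\alpha\,\chi\big(4(x_{[\ell]}-a_\ell\mathbf e_v)/a_\ell\big).$$
The supports are disjoint. Hence $S=\alpha^2$ is valid, and $\|D^jf_\theta\|\lesssim\alpha|\theta|_\infty s^{-j}$ for $j\le q+1$. Interpolating between orders $q$ and $q+1$ bounds the Hölder seminorm by $O(\alpha|\theta|_\infty s^{-\beta})$. For large $C_0$, we get $f_\theta\in\mathcal F_\beta$ with probability at least $3/4$. For both kinds of target,
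$$Q\gtrsim s^{-k}(1+\sigma^2/\varepsilon^2).\tag{8}$$

**Linear operators.** Suppose that $s\ge\bar\varepsilon$. Let $p=2^\ell$, take orthonormal $\mathbf y_1,\dots,\mathbf y_p\in\mathcal Y$, and put
$$\phi_{v,j}(x)=\frac{\alpha\,\chi(x)\,x_v}{a_\ell\sqrt p}\,\mathbf y_j.$$
Here $J=p^2$ and $f_\theta(x)=\alpha\chi(x)\Theta x_{[\ell]}/(a_\ell\sqrt p)$ for a standard Gaussian $p\times p$ matrix $\Theta$. Such a matrix satisfies $\mathbb E\|\Theta\|\le2\sqrt p$ (Vershynin, 2018, Theorem 7.3.1), so $\|\Theta\|\le8\sqrt p$ with probability at least $3/4$. On this event, all derivatives of $f_\theta$ up to order $q+1$ are $O(\alpha/s)$, so $f_\theta\in\mathcal F_\beta$. By (7) we may take $S=\alpha^2(1+2\rho'/a_\ell)^2$. For operators,
$$Q\gtrsim s^{-k}\big[1+\sigma^2\varepsilon^{-2}\min\{1,s/\rho'\}^2\big].\tag{9}$$

**Quadratic forms.** Suppose that $s\le r\le1$ and $rs(s/r)^{k/2}\ge\bar\varepsilon$. With $i=\ell(r)\le\ell$, put
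$$\phi_v(x)=\frac{\alpha\,\chi(x)\,x_{v|i}\,x_v}{a_ia_\ell}.$$
Grouping strings by their prefix and applying Cauchy–Schwarz twice gives
$$\Big|\sum_v\theta_vx_{v|i}\,x'_v\Big|\le|\theta|_\infty2^{(\ell-i)/2}|x|\,|x'|.$$
Thus all derivatives of $f_\theta$ up to order $q+1$ are
$$\lesssim\frac{\alpha|\theta|_\infty(r/s)^{k/2}}{rs}\le\frac{\alpha|\theta|_\infty}{\bar\varepsilon},$$
and $f_\theta\in\mathcal F_\beta$ with probability at least $3/4$. Since $\sum_vx_{v|i}^2x_v^2\le|x_{[i]}|^2|x_{[\ell]}|^2$, (7) allows $S=\alpha^2(1+2\rho'/a_i)^2(1+2\rho'/a_\ell)^2$. For functionals,
$$Q\gtrsim s^{-k}\big[1+\sigma^2\varepsilon^{-2}\min\{1,r/\rho'\}^2\min\{1,s/\rho'\}^2\big].\tag{10}$$

**Choice of scales.** Taking $s=\bar\varepsilon^{1/\beta}$ in (8) gives $Q\gtrsim\bar\varepsilon^{-k/\beta}(1+\sigma^2/\varepsilon^2)$. It remains to show
$$Q\gtrsim\bar\varepsilon^{-k/\gamma}+\sigma^2\varepsilon^{-2}\,\rho'^{\,-k}(\rho'^{\,\gamma}/\bar\varepsilon)^\nu.$$

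- *Operators.* In (9), $s=\bar\varepsilon$ gives the first term, and the second with exponent $k-2$ in place of $\nu$. The choice $s=\rho'$ gives exponent zero.
- *Functionals with $k\le2$.* In (10) take $r=1$, so the constraint is $s^\gamma\ge\bar\varepsilon$. The choice $s=\bar\varepsilon^{1/\gamma}$ gives the first term, and $s=\rho'$ gives the second, with $\nu=0$.
- *Functionals with $k>2$.* In (10), $r=s=\bar\varepsilon^{1/2}$ gives the first term, and the second with exponent $(k-4)/2$. The choice $r=\rho'$, $s=\rho'(\bar\varepsilon/\rho'^{\,2})^{2/(k+2)}$ meets the constraint with equality and gives exponent $2(k-2)/(k+2)$.

Together these bounds give $Q(\varepsilon,\sigma,\rho)\gtrsim\Phi(\bar\varepsilon,\sigma,\rho)$. By (3), this is $\widetilde\Omega(\Phi(\varepsilon,\sigma,\rho))$. $\square$

### A.6 Proof of Corollary 2

The upper bound is Theorem 1. For the lower bound, let $\mathbf e_v$ be the normalised Haar function on the dyadic interval $v$ of length $2^{-\ell}$. For $x=\mathbf 1_{[0,t]}$, the coordinate $x_v$ is a tent function of $t$, supported on $v$, of height $a_\ell=2^{-\ell/2-1}$. Thus $a_{\ell(s)}\asymp s$, the support lies in the unit ball, and (7) holds.

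Use the bump family, the linear family, and the quadratic family with $r=s$. They remain orthogonal with equal norms. Their total squared norms are at least $\alpha^2/4$, $\alpha^2/3$ and $\alpha^2/5$, respectively, and each exceeds $256\varepsilon^2$. The smoothness bounds and the bounds on $S$ are unchanged. Hence (8), (9), and (10) with $r=s$ hold for this law.

Since $k=2$, we have $\nu=0$. Take $s=\bar\varepsilon^{1/\beta}$ in (8), and take $s=\bar\varepsilon^{1/\gamma}$ and $s=\rho'$ in (9) or (10). These choices give every term of $\Phi(\bar\varepsilon,\sigma,\rho)$. $\square$

### A.7 Proof of Corollary 3

Let $\hat\mu$ be the empirical law of $n_0=\lceil A\varepsilon^{-k-4}\rceil$ draws. It satisfies Assumption 2, and queries admissible for $\hat\mu$ are admissible for $\mu$. Apply Theorem 1 to $\hat\mu$.

Project the output, in $L^2(\hat\mu)$, onto the closed convex set of 1-Lipschitz maps on the sample that are bounded by one. This set contains $f$, so the projection $g$ satisfies $\mathbb E\|g-f\|_{L^2(\hat\mu)}^2\le\varepsilon^2$. Define $\tilde f(x)$ as the value of $g$ at the sample point nearest to $x$.

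Partition $K$ into at most $A\varepsilon^{-k}$ cells $B$ of diameter at most $2\varepsilon$. If $x$ shares a cell with a sample point $z$, then
$$|\tilde f(x)-f(x)|\le|g(z)-f(z)|+6\varepsilon.$$
In all cases $|\tilde f-f|\le2$. Therefore
$$\|\tilde f-f\|_{L^2(\mu)}^2\le2\|g-f\|_{L^2(\hat\mu)}^2+72\varepsilon^2+4\sum_B|\mu(B)-\hat\mu(B)|.$$
The last sum has expectation at most $\sum_B\sqrt{\mu(B)/n_0}\le\sqrt{A\varepsilon^{-k}/n_0}\le\varepsilon^2$. The risk is thus at most $78\varepsilon^2$. Replacing $\varepsilon$ by $\varepsilon/9$ and applying (3) completes the proof. $\square$
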